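# Limit Kernels and Their Domains of Attraction for Weakly Confined Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For unitary ensembles whose weight does not depend on the matrix size, we determine all nondegenerate bulk limits obtained by dilating the spectrum, and give a necessary and sufficient condition on the weight for each of them. No smoothness or symmetry is assumed. Every limit is determinantal, with a two-parameter theta function kernel acting on a log-normal measure that may carry a log-periodic modulation. On the half-line, the Stieltjes–Wigert limit occurs exactly when the second derivative of the logarithm of the Mellin transform of the weight has a finite positive limit. The universality proposed by Blecken, Chen and Muttalib for $(\ln x)^2$ confinement therefore holds under a curvature condition, but can be destroyed by a bounded perturbation. For the half-line potential $[\ln(1+x)]^p$, levels of large index away from the upper edge have sine kernel statistics if $p>2$, have theta kernel statistics if $p=2$, and freeze onto a lattice if $1<p<2$. We also find the growth rate of the number variance for every theta limit.

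---

The eigenvalues of a unitary invariant random matrix behave as a gas of charges that repel logarithmically and are held together by a potential $V(x)$ [1]. When $V$ grows quickly, the charges accumulate in every bounded part of the spectrum, and their local correlations are given by the sine kernel. At a fixed point of the spectrum this universality is now understood up to necessary and sufficient conditions [2]. A potential that grows like $(\ln x)^2$ behaves differently. New levels are added farther and farther out, the density stays finite, and the local statistics retain a parameter.

Muttalib, Chen, Ismail and Nicopoulos [3] solved one such model, the $q$-Hermite ensemble. For $q=e^{-\beta}$ with $\beta$ not too large, they obtained the kernel

$$\frac{\beta}{2\pi}\,\frac{\sin\pi(u-v)}{\sinh[\beta(u-v)/2]}.\tag{1}$$

Blecken, Chen and Muttalib [4] arrived at (1) again from the $q$-Laguerre weight on the half-line. On this evidence they proposed that all potentials with $(\ln x)^2$ growth share the same bulk statistics, and they computed the number variance from (1). Later work in physics found correlations between levels at $x$ and $-x$ [5], argued that weak confinement produces a lattice structure [6], and studied the potentials $(\ln x)^p$ numerically [7]. For the log-normal, or Stieltjes–Wigert, weight an exact theta function limit was derived by Forrester [8], Johansson [9], and Takahashi and Katori [10]. Asymptotics are also known for several $q$-polynomials and, at the largest zeros, for a class of recurrences with exponentially growing coefficients [11]. To our knowledge, however, bulk limits under $(\ln x)^2$ confinement have been proved only for exactly solvable weights.

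Here we treat arbitrary weights. Theorem 1 lists every nondegenerate bulk limit under dilation, together with its domain of attraction. Theorem 2 turns this into a criterion on the Mellin transform for the log-normal limits. We then place the models of [3,4] in the list and explain how (1) is related to the exact kernel. Theorem 3 shows, for regular potentials on the half-line, that $(\ln x)^2$ growth separates Wigner statistics from a rigid lattice. Theorem 4 gives the number variance of the theta limits. As in [4], $\beta$ is a confinement parameter, and the symmetry is always unitary.

Let $\mu$ be a positive measure on $\mathbb R^*=\mathbb R\setminus\{0\}$ with infinite support and finite moments $m_k=\int x^k\,d\mu$, $k\ge0$. The main example is $d\mu=e^{-V}dx$. The $N$ levels have joint law proportional to

$$\prod_{i<j}(x_i-x_j)^2\prod_i d\mu(x_i).\tag{2}$$

They form a determinantal process with respect to $\mu$, whose kernel $K_N$ is the reproducing kernel of the polynomials of degree less than $N$ [1,12]. We number them so that $|x_0|\le\dots\le|x_{N-1}|$, putting the negative level first in a tie. Unless stated otherwise, limits are taken as

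$$n\to\infty,\qquad N-n\to\infty,$$

with no other relation between $n$ and $N$. The positive constants $c,C$ do not depend on $n$ or $N$.

We say that $\mu$ *has a bulk limit with scales $r_n>0$* if the finite-dimensional distributions of $(x_{n+j}/r_n)_j$ converge to those of a sequence $(\xi_j)_{j\in\mathbb Z}$ that is nondegenerate in the following sense: $0<|\xi_j|<|\xi_{j+1}|$ almost surely, and the law of $\xi_0$ has no atoms. We write $\nu_n$ for the law of $x/r_n$ when $x$ has law $x^{2n}d\mu/m_{2n}$.

For $\beta>0$ put $q=e^{-\beta}$ and $Q=e^{2\beta}$. Let $\mathcal L_\beta$ be the set of probability measures $\nu$ that, in the coordinates $x=\pm e^t$, have the form

$$e^{-t^2/2\beta}\,\pi_\pm(dt),\tag{3}$$

where $\pi_+$ and $\pi_-$ are atomless measures of period $2\beta$, one of which may vanish. For such a $\nu$ define $\eta=q^{1/2}\int x\,d\nu$ and

$$\Theta(z)=\sum_{j\in\mathbb Z}q^{j^2}z^j,\qquad \tau(z)=\sum_{k\ \rm even}q^{k^2/2}z^k+\eta\sum_{k\ \rm odd}q^{k^2/2}z^k,$$

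$$\mathcal K_{\beta,\eta}(x,y)=\oint_{|z|=1}\frac{\Theta(xz)\,\Theta(y/z)}{\tau(z)}\,\frac{dz}{2\pi i z}.\tag{4}$$

We shall see that $\tau>0$ on the unit circle.

**Theorem 1.** *The measure $\mu$ has a bulk limit with scales $r_n$ if and only if*

$$r_{n+1}/r_n\to e^{2\beta}\ \text{ for some }\beta\in(0,\infty),\qquad \nu_n\to\nu\ \text{ weakly},\tag{5}$$

*for an atomless probability measure $\nu$ on $\mathbb R^*$. In that case, after all the $r_n$ are multiplied by one constant, $\nu\in\mathcal L_\beta$ and*

$$m_{2n}(r_n^2xy)^{-n}K_N(r_nx,r_ny)\to\mathcal K_{\beta,\eta}(x,y)\tag{6}$$

*locally uniformly for nonzero complex $x,y$. The points $\xi_j$ form the determinantal process with kernel $\mathcal K_{\beta,\eta}$ with respect to $\nu$. The measure $\nu$ and the law of $(\xi_j)$ determine each other, and every $\nu\in\mathcal L_\beta$ occurs.*

The proof uses the monomials in place of the orthogonal polynomials. Consider first the limiting objects. For $\nu\in\mathcal L_\beta$ let $f_j(x)=q^{j^2}x^j$, $j\in\mathbb Z$. Then

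$$f_jf_k\,d\nu=(\pm1)^{j-k}\,e^{-[(t-2\beta j)^2+(t-2\beta k)^2]/4\beta}\,\pi_\pm(dt).\tag{7}$$

By periodicity, $T_{jk}=\int f_jf_k\,d\nu$ is a Toeplitz matrix. Completing the square shows that its symbol is $\tau$. If we instead cut the integral into the cells $Q^k\le|x|<Q^{k+1}$ and move each cell to $k=0$, we find

$$\tau(e^{i\theta})=\tau_+(\theta)+\tau_-(\theta),\qquad \tau_\pm(\theta)=\int_{1\le\pm x<Q}|\Theta(xe^{i\theta})|^2\,d\nu(x).\tag{8}$$

The zeros of $\Theta$ are isolated and $\nu$ has no atoms, so $\tau>0$ on the circle. Thus $T$ is invertible on $\ell^2(\mathbb Z)$, and (4) reads $\mathcal K_{\beta,\eta}(x,y)=\sum_{j,k}(T^{-1})_{jk}f_j(x)f_k(y)$.

Two lemmas transfer this structure to $\mu$. The first shows that local information on $\nu_n$ controls its tails. The modulated log-normal laws are known as fixed points of length biasing, and related limit theorems for tilted laws can be found in [13].

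**Lemma 1.** *Suppose that $r_{n+1}/r_n\to Q=e^{2\beta}>1$, and that for some $c_n>0$ the measures $c_n\nu_n$ converge vaguely on $\mathbb R^*$ to a nonzero atomless Radon measure. Then (5) holds, a dilate of $\nu$ lies in $\mathcal L_\beta$, and $\limsup_n\int|x|^s\,d\nu_n<\infty$ for every real $s$. In particular, all moments of $\nu_n$ converge.*

*Proof.* Call the vague limit $\tilde\nu$. The measure $\nu_{n+1}$ is proportional to the image of $x^2\nu_n$ under $x\mapsto xr_n/r_{n+1}$. Hence $\tilde\nu$ is proportional to the image of $x^2\tilde\nu$ under $x\mapsto x/Q$. Equivalently, for some real $a$ the measure $e^{(t-a)^2/2\beta}\tilde\nu$ has period $2\beta$ in $t$ on both half-lines. A dilation makes $a=0$.

Fix a continuous function $0\le w\le1$, with compact support in $\mathbb R^*$, that equals $1$ for $Q^{-1}\le|x|\le Q^2$. Put $B_k=\int w(x/r_k)(x/r_k)^{2k}d\mu$. Then

$$\frac{B_{k+1}}{B_k}=\Big(\frac{r_k}{r_{k+1}}\Big)^{2k+2}\,\frac{\int w(xr_k/r_{k+1})\,x^2\,d\nu_k}{\int w\,d\nu_k},$$

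and the last quotient has a finite positive limit. Choose $k_0$ so that for $k\ge k_0$ this quotient is close to its limit and $e^\beta\le r_{k+1}/r_k\le Q^2$.

For $n\ge k_0$ set $b_k=B_kr_k^{2n}$. The ratio $b_{k+1}/b_k$ is within a constant factor of $(r_{k+1}/r_k)^{2(n-k)}$, and $b_n\le m_{2n}$. Therefore

$$b_k\le C^{|k-n|}e^{-\beta(k-n)^2}m_{2n}\qquad(k\ge k_0).$$

The integral of $|x/r_n|^sx^{2n}\,d\mu$ over the shell $S_k=\{r_k\le|x|<r_{k+1}\}$ is at most $C_s^{|k-n|+1}b_k$. When $2n+s\ge0$, its integral over $|x|<r_{k_0}$ is at most $C_s^nb_{k_0}$. Summing gives the moment bound. In particular $\nu_n$ is tight on $\mathbb R^*$, so it converges weakly to the normalization of $\tilde\nu$. ∎

Now let $e_j=x^j/\sqrt{m_{2j}}$ and $G_{jk}=\int e_je_k\,d\mu$ for $j,k\ge0$. Let $H$ be the operator on $\ell^2(\mathbb Z)$ that has entries $G_{n+j,n+k}$ on the block $-n\le j,k<N-n$ and is the identity on the remaining coordinates. The second lemma says that the $e_j$ form a Riesz sequence. Inverting a Toeplitz Gram matrix is a familiar step for the log-normal weight, and $(\ln|x|)^2$ is known to be a threshold for Riesz bases in Fock spaces [14].

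**Lemma 2.** *Suppose that $\liminf m_{2n+2}m_{2n-2}/m_{2n}^2>1$. Then $\ln m_{2j}-2c_0j^2$ is convex in $j$ for some $c_0>0$, and*

$$\int|e_je_k|\,d\mu\le Ce^{-c(j-k)^2}.\tag{9}$$

*Suppose also that $G_{n+j,n+k}\to T_{jk}$ for all $j,k$, where $T$ is a Toeplitz matrix with positive symbol, and that the number of points of $\operatorname{supp}\mu$ in $[-R,R]$ is not $O(\ln R)$. Then the operators $H^{-1}$ are uniformly bounded and converge strongly to $T^{-1}$.*

*Proof.* Every second difference of $\ln m_{2j}$ is strictly positive by the Cauchy–Schwarz inequality. By hypothesis they are therefore bounded below by some $4c_0>0$. The resulting convexity, together with $\int|x|^{2p+1}d\mu\le\sqrt{m_{2p}m_{2p+2}}$, bounds the left side of (9) by $e^{c_0[1-(j-k)^2]/2}$. It also gives $m_{2j}\ge ce^{cj^2}$.

By (9), $G$ is bounded and differs by a compact operator from the restriction of $T$ to $j,k\ge0$. The essential spectrum of the nonnegative operator $G$ is thus bounded away from zero.

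Suppose $Ga=0$ with $a\in\ell^2$. The series $F=\sum a_je_j$ converges to zero in $L^2(\mu)$. It also converges locally uniformly to an entire function with $\ln|F(z)|\le C\ln^2(2+|z|)$, which must vanish on $\operatorname{supp}\mu$. By Jensen's formula, a nonzero entire function of this growth has $O(\ln R)$ zeros in $|z|\le R$. Hence $a=0$.

It follows that $G\ge c$, and so $H\ge c$. Entrywise convergence and (9) give $H\to T$ strongly. Finally, $H^{-1}-T^{-1}=H^{-1}(T-H)T^{-1}$. ∎

To keep track of the numbering of the levels we need one identity. Let $h$ be a function of modulus one and let $|\omega|=1$. Put $D_k=\omega$ for $k<0$ and $D_k=1$ for $k\ge0$. Andréief's formula gives

$$\mathbb E\Big[\omega^{-n}\prod_ih(x_i)\Big]=\det(I+H^{-1}A),\qquad A_{jk}=\int\Big(\frac h{D_k}-1\Big)e_{n+j}e_{n+k}\,d\mu,\tag{10}$$

where $A$ vanishes outside the block. Under (9),

$$|A_{jk}|\le\min\big(Ce^{-c(j-k)^2},\,\varepsilon_k\big),\qquad \varepsilon_k=\|(h-D_k)e_{n+k}\|_{L^2(\mu)}.\tag{11}$$

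If $\varepsilon_k\le Ce^{-ck^2}$, the entries of $A$ are dominated by a summable array. Entrywise convergence of $A$ then implies convergence in trace norm.

*Proof of Theorem 1: sufficiency.* Assume (5), and use Lemma 1 to arrange that $\nu\in\mathcal L_\beta$. Convergence of moments gives $G_{n+j,n+k}\to T_{jk}$ and $m_{2n+2}m_{2n-2}/m_{2n}^2\to e^{4\beta}$. Since $\nu$ has no atoms, the number of points of $\operatorname{supp}\mu$ in $S_k$ tends to infinity, while $\ln r_k\sim2\beta k$. So Lemma 2 applies.

Put $\phi_j(x)=x^j(\int x^{2j}d\nu_n)^{-1/2}$ for $j$ in the block, and $\phi_j=0$ otherwise. Then $\phi_j\to f_j$. The sequence $\ln\int x^{2j}d\nu_n$ vanishes at $j=0$, is positive at $j=\pm1$ for large $n$, and has second differences at least $4c_0$. Hence

$$|\phi_j(x)|\le|x|^je^{-c_0|j|(|j|-1)}.\tag{12}$$

The left side of (6) equals $\sum(H^{-1})_{jk}\phi_j(x)\phi_k(y)$, so (6) follows from Lemma 2 and (12). This left side is the kernel of the points $x_i/r_n$ with respect to $\nu_n$. By Hadamard's inequality, these points converge in distribution on $\mathbb R^*$ to the stated determinantal process.

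It remains to follow the labels. Let $Z_n=\#\{i:|x_i|<r_n\}-n$. Apply (10) with $\omega=e^{i\theta_0}$ and

$$h(x)=\exp\Big(i\theta_0\mathbf 1_{|x|<r_n}+i\sum_l\theta_l\mathbf 1_{I_l}(x/r_n)\Big),$$

where the $I_l$ are finitely many compact intervals in $\mathbb R^*$. The function $h-D_k$ vanishes for large $|x|/r_n$ if $k\ge0$, and for small $|x|/r_n$ if $k<0$. So (12) gives $\varepsilon_k\le Ce^{-ck^2}$.

The entries of $A$ converge by Lemma 1. Hence $H^{-1}A$ converges in trace norm, to a limit that depends only on $\nu$ and is continuous in the $\theta_l$. By Lévy's continuity theorem, $Z_n$ converges jointly with the point process.

We have $|x_{n+j}|<r_{n+l}$ exactly when $Z_{n+l}>j-l$. Taking $l$ large and of either sign shows that $\ln|x_{n+j}/r_n|$ is tight. In the limit, no two points have the same modulus and none has modulus one. The first point of modulus at least one carries the label $j=Z_n$, so the labels can be read off continuously. This proves convergence to a nondegenerate sequence $(\xi_j)$ whose law depends only on $\nu$. Every $\nu\in\mathcal L_\beta$ occurs, because $\mu=\nu$ and $r_n=Q^n$ give $\nu_n=\nu$.

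*Necessity.* Assume that a bulk limit exists, and write $y_j=x_{n+j}/r_n$. Both $x_{n+1}/r_n$ and $x_{n+1}/r_{n+1}$ converge in law. Hence $r_{n+1}/r_n$ tends to some $Q\in(0,\infty)$, and $\xi_j$ has the law of $Q^j\xi_0$. Since $|\xi_1|>|\xi_0|$, we have $Q=e^{2\beta}>1$.

We first strengthen the convergence. For a sequence $z$ let $\hat z_j=z_j$ if $j<0$ and $\hat z_j=1/z_j$ if $j\ge0$, with missing entries set to zero. We claim that $\hat y\to\hat\xi$ in distribution in $\ell^1(\mathbb Z)$.

By the assumed convergence there are $L$ and $k_0$ such that, for $k_0\le k\le N-k_0$, the shell $S_k$ contains fewer than $2L$ levels with probability at least $1/2$. The variance of this count is at most its mean, because $K_N$ is a symmetric kernel. Chebyshev's inequality therefore bounds the mean by a constant.

For large $l$, the event $\{|x_{n-2l}|<r_{n-l},\ |x_{n+2l}|\ge r_{n+l}\}$ has limiting probability close to one. On this event, the levels in the shells just considered contribute to $\sum_{|j|>2l}|\hat y_j|$ an amount whose expectation is at most $C\sum_{k\ge l}e^{-\beta k}$. The other levels contribute at most $nr_{k_0}/r_n+(N-n)r_n/r_{N-k_0}$, which tends to zero. This proves the claim.

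Next we recover $\nu_n$ from the conditional law of one level given the others, as in the theory of Gibbs processes [15]. Let $y^{(i)}$ be $y$ with the entry $y_i$ deleted, so that $y^{(i)}_j=y_j$ for $j<i$ and $y^{(i)}_j=y_{j+1}$ for $j\ge i$. Put

$$\Pi(x,z)=\prod_{j<0}(1-z_j/x)^2\prod_{j\ge0}(1-x/z_j)^2.$$

For $z=y^{(i)}$ we have $\prod_j(x-z_j)^2=x^{2n}\,\Pi(x,z)\prod_{j\ge0}z_j^2$.

Let $E\subset\mathbb R^*$ be compact, and let $d(z)$ be the distance from $\{0\}\cup\{z_j\}$ to $E$. For $R,\delta>0$ put $g(z)=(R-\|\hat z\|_1)_+\,(d(z)-\delta)_+$. For continuous $f$ supported in $E$, the symmetry of (2) gives

$$\mathbb E\sum_i\frac{f(y_i)\,g(y^{(i)})}{\Pi(y_i,y^{(i)})}=\lambda_{n,N}\int f\,d\nu_n,\tag{13}$$

where $\lambda_{n,N}$ does not depend on $f$.

If $x\in E$ and $g(z)\ne0$, then $\Pi(x,z)\ge c$. A term of the sum can be nonzero only if $|i|\le R\max_{x\in E}\max(|x|,1/|x|)$, since the entries are ordered by modulus. The sum is therefore a bounded function of $\hat y$, almost surely continuous at $\hat\xi$. So (13) converges to the same expression formed with $\xi$, which we call $\mathcal D(f)$. Since the $\xi_j$ have no atoms, $\mathcal D$ is an atomless measure.

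Choose a compact interval $J\subset\mathbb R^*$ such that, with positive probability, $\xi_0$ lies in its interior and no other $\xi_j$ lies in $J$. Fix a continuous $f_*\ge0$ that is supported in $J$ and positive in its interior.

Let $b\in\mathbb R^*$. Almost surely $b$ is neither a point nor an accumulation point of $\xi$. Take $E=J\cup J'$, where $J'$ is a sufficiently small compact interval centred at $b$, and take $R$ large and $\delta$ small. Then $\mathcal D(f_*)>0$, and (13) yields

$$\int f\,d\nu_n\Big/\int f_*\,d\nu_n\to\mathcal D(f)/\mathcal D(f_*)$$

for all continuous $f$ supported in $J'$. By a partition of unity, $\nu_n/\int f_*d\nu_n$ converges vaguely on $\mathbb R^*$ to a nonzero atomless measure determined by the law of $\xi$. Lemma 1 completes the proof. ∎

The simplest members of $\mathcal L_\beta$ are the unmodulated ones. For $|\eta|\le1$ let $\nu_{\beta,\eta}$ be the law under which $\ln|x|$ is normal with mean $0$ and variance $\beta$, and the sign of $x$ is independent of $|x|$ with mean $\eta$. The case $\eta=1$ is the Stieltjes–Wigert limit of [8–10]. Write $M_\pm(s)=\int_{\pm x>0}|x|^s\,d\mu$ and $M=M_++M_-$.

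**Theorem 2.** *The measure $\mu$ has a bulk limit with $\nu=\nu_{\beta,\eta}$ if and only if*

$$(\ln M)''(s)\to\beta,\qquad M_+(s)/M(s)\to(1+\eta)/2\qquad(s\to\infty).\tag{14}$$

*This holds for $d\mu=e^{-V}dx$, with $\eta=1$ on the half-line and $\eta=0$ for even $V$ on the line, whenever $V(e^t)=V_0(t)+o(1)$ as $t\to\infty$, with $V_0\in C^2$ and $V_0''(t)\to1/\beta$.*

*Proof.* For any choice of scales,

$$\int_{\pm x>0}|x|^s\,d\nu_n=r_n^{-s}M_\pm(2n+s)/M(2n).$$

If (5) holds with $\nu=\nu_{\beta,\eta}$, Lemma 1 shows that the left side converges to $\frac12(1\pm\eta)e^{\beta s^2/2}$, together with its derivatives in $s$, uniformly for $0\le s\le2$. This gives (14).

Conversely, assume (14) and take $\ln r_n=(\ln M)'(2n)$. Then $r_{n+1}/r_n\to e^{2\beta}$, and the right side converges to $\frac12(1\pm\eta)e^{\beta s^2/2}$ for every real $s$. The continuity theorem for Laplace transforms gives (5).

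For the last assertion, define $r_n$ for large $n$ by $V_0'(\ln r_n)=2n+1$. Then $r_{n+1}/r_n\to e^{2\beta}$. By Taylor's formula, a multiple of the density of $\ln|x|$ under $\nu_n$ converges locally uniformly to $e^{-t^2/2\beta}$. Apply Lemma 1. ∎

Thus the term $(\ln x)^2/2\beta$ may be perturbed at large $x$ by any multiple of $(\ln x)^\gamma$ with $\gamma<2$ without changing the limit. The size of a perturbation is not what matters, however. On the half-line consider

$$V(x)=(\ln x)^2/2\beta+\sin(\alpha\ln x).$$

With $r_n=e^{(2n+1)\beta}$, the density of $\ln x$ under $\nu_n$ is proportional to $\exp[-t^2/2\beta-\sin\alpha(t+(2n+1)\beta)]$. If $\alpha\beta/\pi$ is not an integer, the phase does not converge and no translation in $t$ can compensate for it. By Theorem 1 there is then no bulk limit with any scales. If $\alpha\beta/\pi$ is a nonzero integer, the limit exists and is modulated. So $(\ln x)^2$ growth alone does not determine the statistics.

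Modulation is present in the models of [3,4] themselves. The $q$-Laguerre weight is $\prod_{k\ge0}[1+(1-q)q^kx]^{-1}$. Put $(1-q)x=e^{t+\beta/2}$. By Jacobi's triple product, the corresponding measure is asymptotic for large $t$ to a multiple of

$$e^{-t^2/2\beta}\,dt\Big/\sum_{k\in\mathbb Z}e^{-(t-\beta k)^2/2\beta}.$$

Lemma 1 and Theorem 1 apply with this $\nu$, which has $\eta=1$.

The $q$-Hermite weight is $\prod_{k\ge1}[1+2q^k\cosh2s+q^{2k}]^{-1}$ with $x=\sinh s$. It is asymptotic to $\prod_{k\ge1}(1+4q^kx^2)^{-1}$, so the same calculation gives a limit in $\mathcal L_{\beta/4}$ with $\eta=0$. The two models of [4] and the Stieltjes–Wigert model therefore have three different bulk limits.

The kernel (4) has a closed form. Since $\Theta(q^2z)=\Theta(z)/(qz)$ and $\tau(q^2z)=\tau(z)/(qz)^2$, the quotient $\Theta(xz)\Theta(y/z)/\tau(z)$ is multiplied by $y/x$ under $z\mapsto q^2z$. By the argument principle, $\tau$ has two zeros in $q^2<|z|<1$. If one of them is $\zeta\ne\pm q$, the other is $q^2/\zeta$. Moving the contour to $|z|=q^2$ then gives

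$$\mathcal K_{\beta,\eta}(x,y)=\frac{x\,\Theta(\zeta x)\,\Theta(y/\zeta)-y\,\Theta(x/\zeta)\,\Theta(\zeta y)}{\zeta\,\tau'(\zeta)\,(x-y)}.$$

For $\eta=1$ one has $\zeta=-q^{1/2}$, and for $\eta=0$ one has $\zeta=iq$.

To compare with (1), take $\nu=\nu_{\beta,\eta}$ and describe the positive levels by $x=e^{2\beta u}$. Put $p=(1+\eta)/2$, $\gamma(k)=e^{-k^2/4\beta}$ and $\Gamma(u,\theta)=\sum_m\gamma(\theta+2\pi m)e^{i(\theta+2\pi m)u}$. By Poisson summation, the kernel with respect to $du$ is

$$\int_0^{2\pi}\frac{d\theta}{2\pi}\,\frac{p\,\Gamma(u,\theta)\overline{\Gamma(v,\theta)}}{\sum_m[\,p\,\gamma(\theta+2\pi m)^2+(1-p)\,\gamma(\theta+\pi+2\pi m)^2\,]}.$$

For small $\beta$, keeping the two largest Gaussians at each $\theta$ leaves elementary Fourier integrals. Up to an error $O(e^{-c/\beta})$ the result is

$$\frac\beta\pi\,\frac{\sin[\pi(u-v)/2]}{\sinh\beta(u-v)}\quad(\eta=0),\qquad \frac\beta{2\pi}\left[\frac{\sin\pi(u-v)}{\sinh\frac\beta2(u-v)}+\frac{\cos\pi(u+v)}{\cosh\frac\beta2(u-v)}\right]\quad(\eta=1).$$

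Rescaled to unit density, the first expression is (1) with $4\beta$ in place of $\beta$. The second, found in [9], contains an oscillating term that (1) lacks.

We turn to potentials that grow faster or more slowly than $(\ln x)^2$. Let $\mu$ live on the half-line and write $d\mu=e^{-W(t)}dt$ with $x=e^t$, so that $W(t)=V(e^t)-t$. Assume that for some $t_*$:

- $W$ is $C^2$ on $[t_*,\infty)$, with $W''>0$ there and $W'(t)\to\infty$;
- $-C\le W(t)\le C(1+|t|)$ for $t\le t_*$.

For large $n$ define $t_n$ by $W'(t_n)=2n$, and put $\rho=W''(t_n)/2$.

**Theorem 3.** *Under these assumptions the following hold.*

*(i) Suppose that $W''(t)\to\infty$ and $W''(t+s)/W''(t)\to1$ locally uniformly in $s$. If $n\to\infty$ and $(N-n)/\rho\to\infty$, which is the case when $n\le(1-\epsilon)N$, then the correlation kernel in the variable $u=\rho(\ln x-t_n)$ converges locally uniformly to $\sin\pi(u-v)/\pi(u-v)$.*

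*(ii) If $W''(t)\to1/\beta$, there is a bulk limit with $\nu=\nu_{\beta,1}$.*

*(iii) If $W''(t)\to0$, then $\frac12W'(\ln x_n)-n\to0$ in probability, so the unfolded levels converge to the integer lattice.*

Part (ii) is contained in Theorem 2. For (i) we use Lubinsky's normal family method [16], with test functions obtained by replacing a continuous charge by point charges, in the manner of [17].

*Proof of (i).* Put $\Omega(t)=W(t_n+t)-W(t_n)-2nt$. On bounded sets $\Omega''=(2+o(1))\rho$, which also shows that $n/\rho\to\infty$. The ratio condition gives $W''(t_n+t)\le C\rho e^{|t|/4}$ for $t\ge t_*-t_n$, and hence $n\le C\rho e^{(t_n-t_*)/4}$. Together with the bound on $W$ below $t_*$, this yields

$$\Omega(t)\le C\rho t^2e^{|t|/4}\qquad(t\in\mathbb R).\tag{15}$$

Let $\mathcal E$ be the span of the functions $e^{jt}$, $-n\le j<N-n$, with norm $\|F\|^2=\rho\int|F|^2e^{-\Omega}dt$ and reproducing kernel $k(s,t)$. Since $\Omega(u/\rho)\to0$, it suffices to show that $k(u/\rho,v/\rho)$ tends to the sine kernel. Let $PW$ be the Paley–Wiener space of entire functions of exponential type at most $\pi$ that lie in $L^2(\mathbb R)$. We prove two statements.

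(A) If $\|F\|\le1$, then along a subsequence $F(z/\rho)$ converges locally uniformly to some $g\in PW$ with $\|g\|_2\le1$.

(B) For every $g$ in a dense subset of $PW$ there are $F\in\mathcal E$ with $F(z/\rho)\to g(z)$ locally uniformly and $\|F\|\to\|g\|_2$.

These suffice. Indeed, let $v_n\to v\in\mathbb R$. Since $k(t,t)=\sup_{\|F\|\le1}|F(t)|^2$, (A) and (B) give $k(v_n/\rho,v_n/\rho)\to1$. Every subsequential limit $g$ of $k(z/\rho,v_n/\rho)$ then satisfies $\|g\|_2\le1$ and $g(v)=1$. This forces $g(z)=\sin\pi(z-v)/\pi(z-v)$.

To prove (A), note that $\ln|F|$ is subharmonic, has period $2\pi i$, and is bounded above by a function of linear growth. In the strip $0<y<2\pi$ it is therefore at most the convolution of its real boundary values with the sum of the two Poisson kernels,

$$p_y(s)=\frac1{2\pi}\,\frac{\sin(y/2)\cosh(s/2)}{\sinh^2(s/2)+\sin^2(y/2)}.$$

This is an even probability density with second moment $y(2\pi-y)$. It is bounded by $1/(2\pi\sin\frac y2)$, and by $Cye^{-|s|/2}$ for $|s|\ge1$. Jensen's inequality gives

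$$|F(t+iy)|^2\le\frac{\|F\|^2}{2\pi\rho\sin(y/2)}\exp\int\Omega(t+s)\,p_y(s)\,ds.$$

Now replace $t+iy$ by $z/\rho$, where $z=u+iy$ is bounded. We have $\Omega(s)=(1+o(1))\rho s^2$ on each bounded interval, and (15) controls the rest of the integral. So the integral is at most $2\pi y+o(1)$. The lower half-plane is treated in the same way, and we obtain

$$|F(z/\rho)|^2\le(1+o(1))\,e^{2\pi|y|}/\pi|y|.$$

Since $|y|^{-1/2}$ is locally integrable, the sub-mean value inequality shows that the functions $F(z/\rho)$ form a normal family, and that every limit satisfies $|g|\le Ce^{\pi|y|}$. Fatou's lemma gives $\|g\|_2\le1$.

To prove (B), let $L\to\infty$ so slowly that $L\le t_n/2$, $L\rho=o(\min(n,N-n))$, and $\Omega''=(2+o(1))\rho$ on $[-L,L]$. Let $\tilde\Omega$ equal $\Omega$ on $[-L,L]$, and continue it by its tangent lines. Convexity above $t_*$, and the lower bound on $W$ below $t_*$, give $\tilde\Omega\le\Omega+C$ everywhere. Define

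$$\sigma=\tilde\Omega''*\kappa,\qquad \kappa(s)=\frac1{2\pi^2}\ln\coth\frac{|s|}4,\qquad U(z)=\int\ln\Big|2\sinh\frac{z-s}2\Big|\,\sigma(s)\,ds.$$

The Fourier transform of $\kappa$ is $\tanh(\pi k)/2\pi k$, and that of $(\ln|2\sinh\frac t2|)''$ is $\pi k\coth\pi k$. It follows that

$$0<\sigma\le(1+o(1))\rho,\qquad \sigma(u/\rho)/\rho\to1,\qquad \int\sigma=O(L\rho),$$

and that on the real line $U(t)=U(0)+at+\frac12\tilde\Omega(t)$. Letting $t\to\infty$ shows that $a=O(L\rho)$. Moreover

$$0\le U(t+iy)-U(t)=\frac12\int\ln\Big(1+\frac{\sin^2(y/2)}{\sinh^2(s/2)}\Big)\sigma(t-s)\,ds\le\pi|y|\sup\sigma.\tag{16}$$

At $t+iy=z/\rho$ this difference tends to $\pi|\operatorname{Im}z|$, by dominated convergence.

Let $\Phi(s)=\int_0^s\sigma$, and define $s_k$ by $\Phi(s_k)=k$ for every integer $k$ in the range of $\Phi$. There are $O(L\rho)$ such points, and $\rho s_k\to k$ for each fixed $k$. Set

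$$Y(z)=\prod_k2\sinh\frac{z-s_k}2,\qquad z_0=i/\rho,\qquad \Delta(z)=\ln|Y(z)/Y(z_0)|-U(z)+U(z_0).$$

With $\psi(u)=\lfloor u\rfloor-u$, we have $\sum_k\delta_{s_k}-\sigma\,ds=d\psi(\Phi(s))$. Integrate by parts in $\Delta$. The boundary terms are at most $|\operatorname{Re}z|$ in modulus. The function $\frac12\coth\frac w2-\frac1w$ has derivative $O((1+|w|^2)^{-1})$ for $|\operatorname{Im}w|\le1$. Hence, for $0<\operatorname{Im}z\le1$,

$$\Delta(z)=\operatorname{Re}\int\Big[\frac1{\rho z-u}-\frac1{i-u}\Big]\psi(\Phi(u/\rho))\,du+O(|z-z_0|).\tag{17}$$

Taking absolute values gives $|\Delta(t+z_0)|\le C\ln(2+\rho|t|)+C|t|$. For fixed $z$ in the upper half-plane, dominated convergence and the Fourier series of $\psi$ give

$$\Delta(z/\rho)\to\ln|1-e^{2\pi iz}|-\ln(1-e^{-2\pi}).$$

Choose $a'$ with $|a'-a|\le1$ so that $e^{-a'z}Y(z)$ contains only integer powers of $e^z$. Their exponents are $O(L\rho)$. Let $F_0$ be a real multiple of this function with $|F_0(z_0)|=\sinh\pi$.

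By the preceding limits, $|F_0(z/\rho)|\to|\sin\pi z|$ off the real axis. The modulus $|F_0(t+iy)|$ increases with $|y|\le\pi$, so (16) and (17) also give local boundedness. With a suitable choice of sign, $F_0(z/\rho)\to\sin\pi z$ locally uniformly. The same monotonicity gives, for some constant $b$,

$$|F_0(t)|\le|F_0(t+z_0)|\le Ce^{\tilde\Omega(t)/2}(2+\rho|t|)^be^{b|t|}\qquad(t\in\mathbb R).$$

Fix an integer $B\ge2b+1$. For $m\ge B$ and a polynomial $P$ of degree at most $2(m-B)$, put

$$F(t)=F_0(t)\,\frac{e^{-(m-B)t}\,P(\rho(e^t-1))}{\prod_{k=1-m}^m2\rho\sinh\frac{t-s_k}2}.$$

This is a Laurent polynomial in $e^t$ with exponents $O(L\rho)$, so $F\in\mathcal E$. Also

$$F(z/\rho)\to g(z)=\sin\pi z\;P(z)\Big/\prod_{k=1-m}^m(z-k).$$

For $\rho|t|\ge4m$ we have

$$|F(t)|\le C|F_0(t)|\,|2\rho\sinh(t/2)|^{-2B}\le Ce^{\Omega(t)/2}/\rho|t|.$$

Dominated convergence now gives $\|F\|\to\|g\|_2$.

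The functions $g$ obtained in this way are the finite sums $\sum c_k\sin\pi z/(z-k)$ with $\sum c_kk^l=0$ for $0\le l\le2B-2$. A sequence orthogonal to all such $(c_k)$ is a polynomial in $k$, so it lies in $\ell^2$ only if it vanishes. By the sampling theorem these $g$ are dense in $PW$. This proves (B). ∎

*Proof of (iii).* Let $P_n$ be the probability measure $e_n^2\,d\mu$. For fixed $t'\ge t_*$ we have $P_n(t\le t')\to0$. For large $n$, an integration by parts, in which both boundary terms have the favourable sign, gives

$$\int_{t>t'}(W'-2n)^2\,dP_n\le\sup_{t\ge t'}W''.$$

Hence $\frac12W'-n\to0$ in $P_n$-probability. The measures $P_{n+j}$ for different $j$ thus concentrate on disjoint sets, and so $G_{n+j,n+k}\to\delta_{jk}$. Since $G_{n-1,n+1}^{-2}=m_{2n+2}m_{2n-2}/m_{2n}^2$, Lemma 2 applies with $T=I$.

Fix $0<a<1$ and define $X$ by $\frac12W'(\ln X)=n-a$. In (10) take $h=\omega$ for $x<X$ and $h=1$ for $x\ge X$. Then $\varepsilon_k\to0$ for each $k$.

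For $j\le k$ the ratio $e_k/e_j$ is nondecreasing. Comparing it with its value at $X$ gives

$$P_k(x<X)\,P_j(x\ge X)\le G_{jk}^2.$$

Both $P_n(x\ge X)$ and $P_{n-1}(x<X)$ tend to one, so (9) gives $\varepsilon_k\le Ce^{-ck^2}$. Hence $A\to0$ in trace norm, and (10) tends to $1$ for every $\omega$. With probability tending to one, exactly $n$ levels lie below $X$. Applying this to $(n,a)$ and to $(n+1,1-a)$ shows that $|\frac12W'(\ln x_n)-n|\le a$ with probability tending to one. ∎

For $V=[\ln(1+x)]^p$ one has $W''\sim p(p-1)t^{p-2}$, so the three cases are $p>2$, $p=2$ and $1<p<2$. The last confirms on the half-line the lattice picture of [6].

For an even weight on the line, $K_N$ splits by parity into two half-line kernels in $x^2$, and (i) can be applied to each. Their sum tends to the sine kernel of twice the density. In particular, the ensembles of [7] with $p>2$ have Wigner statistics at large $|x|$ away from the edge. The intermediate statistics computed there describe levels at a fixed distance from the origin.

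We finally consider the long range statistics of the limits in Theorem 1.

**Theorem 4.** *For the limit associated with $\nu\in\mathcal L_\beta$, the variance of the number of levels in $[1,e^{2\beta s})$ is $\chi s+O(1)$ as $s\to\infty$, where*

$$\chi=\int_0^{2\pi}\frac{d\theta}{2\pi}\,\frac{\tau_+(\theta)\,\tau_-(\theta)}{[\tau_+(\theta)+\tau_-(\theta)]^2}.$$

*The variance is bounded if and only if $\nu$ is carried by one half-line.*

*Proof.* The kernel $\mathcal K=\mathcal K_{\beta,\eta}$ is that of the orthogonal projection of $L^2(\nu)$ onto the closed span of the $f_j$. The variance of the count in a set $I$ is therefore $\int_I\int_{I^c}\mathcal K^2\,d\nu\,d\nu$.

The entries of $T^{-1}$ decay exponentially away from the diagonal, because $1/\tau$ is analytic near the unit circle. By (7), the norm of $f_j$ on the $k$th cell is at most $Ce^{-c(j-k)^2}$. So the integral of $\mathcal K^2$ over the product of the $k$th and $l$th cells is at most $Ce^{-c|k-l|}$. The positive part of $I^c$ thus contributes $O(1)$.

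On the negative half-line the Gram matrix of the $f_j$ is Toeplitz with symbol $\tau_-$. Hence

$$\int_{y<0}\mathcal K(x,y)^2\,d\nu(y)=\int_0^{2\pi}\frac{d\theta}{2\pi}\,|\Theta(xe^{i\theta})|^2\,\frac{\tau_-(\theta)}{\tau(e^{i\theta})^2}.$$

By (7) and (8), integrating this over the positive half of any cell gives $\chi$. The interval contains $s+O(1)$ such half-cells. Lastly, $\tau_\pm$ is strictly positive unless $\pi_\pm=0$. ∎

The linear term of the number variance therefore comes entirely from correlations between the two half-lines, the mechanism identified in [5]. It is present for the $q$-Hermite ensemble. For the $q$-Laguerre ensemble, and for every other half-line limit, the variance is bounded at every $\beta$, as was found for the log-normal case in [9]. The linear growth derived in [4] from (1) thus does not carry over to the half-line model.

These results concern unitary symmetry and weights that do not vary with $N$. Theorems 1 and 2 give necessary and sufficient conditions for nondegenerate limits under $N$-independent dilations, whereas the conditions of Theorem 3 are only sufficient. We have not treated orthogonal or symplectic symmetry.

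**References**

[1] M. L. Mehta, *Random Matrices*, 2nd ed. (Academic Press, 1991).

[2] B. Eichinger, M. Lukić and H. Woracek, *Necessary and sufficient conditions for universality limits*, arXiv:2409.18045.

[3] K. A. Muttalib, Y. Chen, M. E. H. Ismail and V. N. Nicopoulos, Phys. Rev. Lett. **71**, 471 (1993).

[4] C. Blecken, Y. Chen and K. A. Muttalib, *Transitions in spectral statistics*, arXiv:cond-mat/9311001.

[5] C. M. Canali and V. E. Kravtsov, Phys. Rev. E **51**, R5185 (1995).

[6] E. Bogomolny, O. Bohigas and M. P. Pato, Phys. Rev. E **55**, 6707 (1997).

[7] J. Choi and K. A. Muttalib, *Universality of a family of random matrix ensembles with logarithmic soft-confinement potentials*, arXiv:1006.1141.

[8] P. J. Forrester, J. Stat. Phys. **76**, 331 (1994); *Global and local scaling limits for the $\beta=2$ Stieltjes–Wigert random matrix ensemble*, arXiv:2011.11783.

[9] K. Johansson, *Determinantal processes with number variance saturation*, arXiv:math/0404133.

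[10] Y. Takahashi and M. Katori, *Oscillatory matrix model in Chern–Simons theory and Jacobi-theta determinantal point process*, arXiv:1312.5848.

[11] M. E. H. Ismail and R. Zhang, *Chaotic and periodic asymptotics for $q$-orthogonal polynomials*, Int. Math. Res. Not. (2006); M. E. H. Ismail and X. Li, Constr. Approx. **37**, 341 (2013).

[12] A. Soshnikov, Russian Math. Surveys **55**, 923 (2000).

[13] R. Shantaram and W. Harkness, Ann. Math. Statist. **43**, 2067 (1972); A. G. Pakes, J. Math. Anal. Appl. **197**, 825 (1996); A. A. Balkema, C. Klüppelberg and S. I. Resnick, Bernoulli **5**, 951 (1999).

[14] A. Borichev and Yu. Lyubarskii, J. Inst. Math. Jussieu **9**, 449 (2010).

[15] X. X. Nguyen and H. Zessin, Math. Nachr. **88**, 105 (1979).

[16] D. S. Lubinsky, J. Anal. Math. **106**, 373 (2008); E. Levin and D. S. Lubinsky, Adv. Math. **219**, 743 (2008).

[17] Yu. Lyubarskii and K. Seip, J. Amer. Math. Soc. **15**, 979 (2002).
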